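# A Short Convergence Proof for the SOC-B Algorithm for Convex-Concave Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Dey, Kim and Mehrotra for their branch-and-bound algorithm SOC-B. The theorem bounds the optimality gap by the approximation errors, and the number of iterations by an explicit quantity $2^n$. Both sides of the gap bound follow from one shift property of the linear constraints. The iteration bound then follows from the depth of the search tree. We obtain the original constants, with subproblems solved exactly, under three conventions: the algorithm stops when the absolute gap is at most $\epsilon$, the bisection counts that make up $n$ are truncated at zero, and the initial bounds satisfy a condition that holds for the original authors' choices. Examples show that the theorem fails if any of the three is dropped. A corollary covers the relative stopping test when the incumbent values are bounded away from zero.

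*Keywords:* Fractional programming, Branch and bound algorithm, Second order cone approximation, Iteration bound

## 1. Introduction

The problems treated here are weighted sums of ratios,

$$\min_{x\in\mathcal X}\ \sum_{k=1}^K p_k\frac{f_k(x)}{|g_k(x)|},\tag{1}$$

and their variants in which an adversary selects the weights $p\ge0$ from a polytope. Dey et al. (2024) solve them with a spatial branch-and-bound algorithm called SOC-B. Their main result, Theorem 5.1, bounds its optimality gap and its number of iterations. This paper gives a simpler proof of that result.

### 1.1. A Motivating Example

Suppose that $p$ in (1) is a fixed probability vector. If a relaxation underestimates every ratio at a point $x$ by at most $\delta$, then it underestimates the objective at $x$ by at most $\delta$. Hence $x$ itself certifies a gap of at most $\delta$.

In the general model the objective is defined through dual variables, which hides this argument. We recover it by moving the dual variables along one fixed direction that depends only on the data.

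### 1.2. Contributions

We prove both parts of the theorem, with the original constants, for convex and concave fractional programs and their polyhedral distributionally robust versions. The only outside result used is linear programming duality, and it is applied once. The proof needs no equivalence theorem between formulations, no optimal solution of the original problem, and no auxiliary optimization problem for each iterate.

Subproblems are solved exactly, as in the original analysis. The printed statement also needs three conventions.

1. The algorithm stops when the absolute gap is at most $\epsilon$. The analysis of Dey et al. (2024) concerns the absolute gap, but their pseudocode tests the relative gap with a strict inequality.
2. A negative bisection count $n_k$ is replaced by zero.
3. The initial bounds satisfy condition (A5) below, which their choices of bounds do.

Appendix A shows that the statement is false without any one of these. Corollary 5.1 treats the relative test for incumbent values bounded away from zero.

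## 2. Literature Review

### 2.1. Analyses of SOC-B

Kim & Mehrotra (2021) introduced the underlying approximation for linear ratios, and Dey et al. (2024) extended it to convex and concave ones. The latter first show that the fractional model is equivalent to a lifted difference-of-squares model, and that secants relax the lifted model (their Propositions 3.1–3.3). From each relaxed solution they then build a lifted point with eight blocks of variables, one of which solves a new linear program (their (29)). The verification of this point is referred to Theorem 5.1 of Kim & Mehrotra (2021). The iteration bound is referred to a pigeonhole argument in Theorem 5.2 of the same paper.

This is the only earlier proof known to us. We describe the steps of Kim & Mehrotra (2021) as Dey et al. (2024) report them, and have not examined the original text.

The overall plan of bounding the gap by the secant error and then limiting the bisections of each edge belongs to these authors. Our count of iterations is a direct form of their idea. The simplification lies in replacing the equivalence theorem and the lifted construction by Lemma 5.1.

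### 2.2. Related Techniques

Rectangular branching with convex underestimators goes back to Falk & Soland (1969), and Benson (2001) branches on the ranges of numerators and denominators. Vavasis (1992) uses the quadratic error of secants to bound the size of a grid in indefinite quadratic programming. Related counts of cells appear in Zhang et al. (2023) and Pham & Mai (2026).

For probability weights, Lemma 5.1 expresses the monotonicity and translation properties familiar from coherent risk measures (Artzner et al., 1999).

## 3. Convex Approximations

### 3.1. A General Framework

Fix $\sigma\in\{1,-1\}$, matrices $P\in\mathbb R^{J\times K}$ and $H\in\mathbb R^{L\times K}$, and a vector $h\in\mathbb R^L$. Write $[K]=\{1,\dots,K\}$, and let $\mathbf 1$ denote a vector of ones. We collect the constraints of model (9) of Dey et al. (2024) in two sets:

$$\begin{aligned}
\mathcal F&=\{(x,c,d): x\in\mathcal X,\ f_k(x)\le c_k\le\alpha_k,\ \sigma\beta_k\le\sigma d_k\le g_k(x),\ k\in[K]\},\\
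\mathcal C&=\{(\theta,\gamma): P\gamma\le\theta\mathbf 1,\ \text{and } h^T\pi\le\theta,\ H^T\pi\ge\gamma\text{ for some }\pi\in\mathbb R^L\}.
\end{aligned}$$

The model is then

$$\vartheta^*=\inf\{\theta:(x,c,d)\in\mathcal F,\ (\theta,\gamma)\in\mathcal C,\ c_k/d_k\le\gamma_k,\ k\in[K]\}.\tag{2}$$

We use the following parts of their assumptions.

- **(A1)** $\mathcal X$ is non-empty.
- **(A2)** $P\ge0$, and $\mathcal P=\{p\ge0:Hp=h\}$ is a non-empty polytope.
- **(A3)** If $\sigma=1$, then $0<f_k\le\alpha_k$ and $0<\beta_k\le g_k$ on $\mathcal X$.
- **(A4)** If $\sigma=-1$, then $f_k\le\alpha_k\le0$ and $0<-g_k\le\beta_k$ on $\mathcal X$.

Their convexity and compactness assumptions serve to make the subproblems solvable and play no further role here. Put

$$M=\max\Big\{\|P\|_\infty,\ \max_{p\in\mathcal P}\|p\|_1\Big\},\qquad r_k(x)=\frac{f_k(x)}{|g_k(x)|},$$

where $\|P\|_\infty$ is the largest row sum of $P$. If a model omits the constraints involving $P$, or those involving $\pi$, delete them below together with the corresponding term of $M$.

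By (A3) and (A4), $(x,f(x),|g(x)|)\in\mathcal F$ for every $x\in\mathcal X$. Moreover, every $(x,c,d)\in\mathcal F$ satisfies

$$d_k>0,\qquad r_k(x)\le f_k(x)/d_k\le c_k/d_k.\tag{3}$$

Indeed, either $f_k(x)>0$ and $0<d_k\le|g_k(x)|$, or $f_k(x)\le0$ and $d_k\ge|g_k(x)|>0$.

### 3.2. Secant Approximation

Let $w_k=(\gamma_k+d_k)/2$ and $v_k=(\gamma_k-d_k)/2$, so that $d_k\gamma_k=w_k^2-v_k^2$. For $w_k\in[a_k,b_k]$, SOC-B replaces $c_k\le d_k\gamma_k$ by the convex constraint $c_k+v_k^2\le(a_k+b_k)w_k-a_kb_k$. Eliminating $v_k$, we write this same constraint as

$$c_k\le d_k\gamma_k+\Delta_k,\tag{4}$$

where

$$\Delta_k:=(a_k+b_k)w_k-a_kb_k-w_k^2=(w_k-a_k)(b_k-w_k)\in\Big[0,\frac{(b_k-a_k)^2}{4}\Big].\tag{5}$$

## 4. The Adaptive Branch-and-Bound Algorithm

### 4.1. Initial Hyper-Rectangle

Take constants such that $\gamma_k^m\le r_k\le\gamma_k^M$ and $0<d_k^m\le|g_k|\le d_k^M$ on $\mathcal X$, and set

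$$B_0=\prod_{k=1}^K[w_k^m,w_k^M],\qquad w_k^m=\frac{\gamma_k^m+d_k^m}{2},\qquad w_k^M=\frac{\gamma_k^M+d_k^M}{2}.$$

We require:

- **(A5)** If $\sigma=1$, then for each $k$ either $d_k^m\le\beta_k$ or $\gamma_k^m\ge0$.

The first alternative holds for the choice $\beta_k=\min_{\mathcal X}g_k$ in Section 3.1.1 of Dey et al. (2024). The second holds for their choice $\gamma_k^m=0$ in Section 7.3.2.

We have corrected two misprints. Their formulas for $w_k^m$ and $w_k^M$ omit the factor $1/2$ required by their (15). Their Sections 4.1 and 4.3 write $f_k/g_k$ for $r_k$, which has the wrong sign when $\sigma=-1$.

### 4.2. Approximation Problem

For a hyper-rectangle $B=\prod_k[a_k,b_k]\subseteq B_0$, let

$$\bar\vartheta(B)=\min\{\theta:(x,c,d)\in\mathcal F,\ (\theta,\gamma)\in\mathcal C,\ w\in B,\ \text{(4) holds for all }k\}.\tag{6}$$

If (6) is infeasible, then $\bar\vartheta(B)=+\infty$. Otherwise the algorithm obtains an optimal solution, whose $x$-component we denote by $\bar x(B)$.

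### 4.3. Evaluation Problem

A point $x\in\mathcal X$ is evaluated by the linear program

$$\psi(x)=\min\{\theta:(\theta,\gamma)\in\mathcal C,\ \gamma\ge r(x)\}.\tag{7}$$

Appending $(x,f(x),|g(x)|)$ to a feasible point of (7) gives a feasible point of (2), so $\psi(x)\ge\vartheta^*$.

### 4.4. Main Algorithm

**Algorithm 1 (SOC-B).** Solve (6) on $B_0$, evaluate $\bar x(B_0)$, and set $T_0=\{B_0\}$. For $t=0,1,\dots$:

1. Choose $B_t=\prod_k[a_k,b_k]\in T_t$ minimizing $\bar\vartheta$, and put $\bar\vartheta^t=\bar\vartheta(B_t)$. Let $\vartheta_{\rm CB}^t$ be the least value of $\psi$ found so far.
2. If $\vartheta_{\rm CB}^t-\bar\vartheta^t\le\epsilon$, return the point attaining $\vartheta_{\rm CB}^t$.
3. Choose $k_t$ maximizing $(b_k-a_k)^2/d_k^m$, and bisect edge $k_t$ of $B_t$. Form $T_{t+1}$ by replacing $B_t$ with its two halves. Solve (6) on each half and evaluate the solutions obtained.

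The members of $T_t$ always cover $B_0$.

## 5. Convergence Analysis

We use linear programming duality in the following form (Schrijver, 1986, Section 7.4). If $\max\{q^Tp:Hp=h,\ p\ge0\}$ is feasible and bounded, then $\min\{h^T\pi:H^T\pi\ge q\}$ is attained and has the same value.

**Lemma 5.1.** *Assume (A2). If $(\theta,\gamma)\in\mathcal C$, $\delta\ge0$ and $\gamma'\le\gamma+\delta\mathbf 1$, then $(\theta+M\delta,\gamma')\in\mathcal C$.*

*Proof.* Duality with $q=\mathbf 1$ gives a vector $e$ with $H^Te\ge\mathbf 1$ and $h^Te\le M$. If $\pi$ witnesses $(\theta,\gamma)\in\mathcal C$, then

$$h^T(\pi+\delta e)\le\theta+M\delta,\qquad H^T(\pi+\delta e)\ge\gamma',\qquad P\gamma'\le P\gamma+\delta P\mathbf 1\le(\theta+M\delta)\mathbf 1.\qquad\square$$

Applying the lemma to $(0,0)\in\mathcal C$ with large $\delta$ shows that (7) is feasible, so $\vartheta^*<\infty$.

**Theorem 5.1** (Dey et al., 2024). *Assume (A1)–(A5), and run Algorithm 1 with exact solutions of (6) and (7).*

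*(a) At every iteration $t$, with $\Delta_k$ evaluated at the optimal solution of (6) on $B_t$,*

$$\vartheta_{\rm CB}^t-\vartheta^*\le\vartheta_{\rm CB}^t-\bar\vartheta^t\le M\max_{k\in[K]}\frac{\Delta_k}{d_k^m}.\tag{8}$$

*(b) For $\epsilon>0$, let $n=n(\epsilon)=\sum_kn_k$, where*

$$n_k=\max\left\{0,\ \left\lceil\log_2\sqrt{\frac{M(w_k^M-w_k^m)^2}{4\epsilon d_k^m}}\right\rceil\right\}\tag{9}$$

*and $\log_20=-\infty$. The algorithm terminates within $2^n$ iterations and returns a point $x$ with $\psi(x)\le\vartheta^*+\epsilon$.*

*Proof.* (a) *First inequality.* Let $(x,c,d,\theta,\gamma)$ be feasible for (2). By (3), $r(x)\le\gamma$, so Lemma 5.1 with $\delta=0$ gives $(\theta,r(x))\in\mathcal C$. The point $(x,f(x),|g(x)|,\theta,r(x))$ has its vector $w$ in $B_0$, hence in some $B\in T_t$. It satisfies (4) on $B$, since $f_k(x)=|g_k(x)|r_k(x)$ and the error (5) is non-negative. Thus $\bar\vartheta^t\le\bar\vartheta(B)\le\theta$, and so $\bar\vartheta^t\le\vartheta^*$. In particular, (6) is feasible on $B_t$.

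*Second inequality.* Now let $(x,c,d,\theta,\gamma)$ be the solution computed on $B_t$, and put $\delta=\max_k\Delta_k/d_k^m$. We claim that $r(x)\le\gamma+\delta\mathbf 1$. If $d_k\ge d_k^m$, then (3) and (4) give

$$r_k(x)\le c_k/d_k\le\gamma_k+\Delta_k/d_k\le\gamma_k+\delta.$$

The case $d_k<d_k^m$ can occur only if $\sigma=1$ and $\beta_k<d_k^m$. Then $\gamma_k=2w_k-d_k>\gamma_k^m\ge0$ by (A5). Hence (4) gives $f_k(x)\le g_k(x)\gamma_k+\Delta_k$, and dividing by $g_k(x)\ge d_k^m$ proves the claim.

By Lemma 5.1, $(\theta+M\delta,r(x))\in\mathcal C$. Since $x$ has already been evaluated and $\theta=\bar\vartheta^t$,

$$\vartheta_{\rm CB}^t\le\psi(x)\le\bar\vartheta^t+M\delta.$$

(b) Suppose that iteration $t$ bisects edge $k=k_t$ of $B_t$. By (8), (5) and the choice of $k_t$,

$$\epsilon<\vartheta_{\rm CB}^t-\bar\vartheta^t\le\frac{M(b_k-a_k)^2}{4d_k^m}.$$

By (9), the right side is at most $\epsilon$ once this edge has been halved $n_k$ times. So along any path from the root, edge $k$ is halved at most $n_k$ times, and the search tree has depth at most $n$. A binary tree of depth at most $n$ has at most $2^n-1$ internal nodes, and each iteration that does not stop creates one. Hence the algorithm stops within $2^n$ iterations. The returned point is $\epsilon$-optimal by (8). $\square$

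For fixed data, each factor $2^{n_k}$ is $\mathcal O(\epsilon^{-1/2})$, so the bound is $\mathcal O(\epsilon^{-K/2})$. Part (a) does not depend on the stopping test, which lets us treat the printed test as well.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, replace the test in Step 2 by $(\vartheta_{\rm CB}^t-\bar\vartheta^t)/|\vartheta_{\rm CB}^t|<\epsilon$. If $|\vartheta_{\rm CB}^t|\ge\mu>0$ for all $t$, then the algorithm terminates within $2^{n(\epsilon')}$ iterations for every $\epsilon'\in(0,\mu\epsilon)$. In particular, the bound $2^{n(\epsilon)}$ holds if $\mu>1$.*

*Proof.* An iteration that bisects has gap at least $\mu\epsilon>\epsilon'$. This is all that the count in part (b) uses. $\square$

Since $\vartheta^*\le\vartheta_{\rm CB}^t\le\vartheta_{\rm CB}^0$, one may take $\mu=\vartheta^*$ if $\vartheta^*>0$, and $\mu=-\vartheta_{\rm CB}^0$ if $\vartheta_{\rm CB}^0<0$.

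The same argument bounds the iterations by $2^{n(\epsilon')}$, for any $\epsilon'\in(0,\epsilon)$, under the strict absolute test $\vartheta_{\rm CB}^t-\bar\vartheta^t<\epsilon$. Taking $\epsilon'$ close to $\epsilon$ gives $2^{n(\epsilon)}$ unless a logarithm in (9) is an integer.

## 6. Concluding Remarks

The convergence of SOC-B rests on two facts: the secant relaxes the product constraint by the explicit amount (5), and raising all ratios by $\delta$ costs at most $M\delta$. Best-first selection is used only to make $\bar\vartheta^t$ a global lower bound. The depth bound therefore holds for any selection rule that bisects only hyper-rectangles $B$ with $\bar\vartheta(B)<\vartheta_{\rm CB}^t-\epsilon$, with the edge chosen as in Step 3.

## Appendix A. Necessity of the Conventions

These examples are not used in the proof. In each, $\sigma=1$ and $f_k\equiv\alpha_k$ is constant. We take $H=I$, $h=p$ and $P=p^T$ for a probability vector $p$, so that $M=1$ and $\mathcal C=\{(\theta,\gamma):p^T\gamma\le\theta\}$. The examples satisfy all the assumptions of Dey et al. (2024).

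**Example A.1 (relative test).** Let $K=1$, $\mathcal X=[1,3]$, $f\equiv\eta\in(0,1]$ and $g(x)=x$. Take $\beta=d^m=1$, $d^M=3$ and $[\gamma^m,\gamma^M]=[0,1]$. Then $B_0=[1/2,2]$, and $n$ does not depend on $\eta$.

One of the $t+1$ members of $T_t$ contains a subinterval of $[1/2,3/2]$ of length at least $1/(t+1)$. At the midpoint $w$ of this subinterval, $\Delta\ge1/(4(t+1)^2)$. So $x=d=2w$, $c=\eta$, $\gamma=\theta=0$ is feasible for (6) whenever $t+1\le1/(2\sqrt\eta)$. For these $t$ we have $\bar\vartheta^t\le0<\vartheta_{\rm CB}^t$, and the relative gap is at least $1$. For fixed $\epsilon<1$ and small $\eta$, the relative test therefore needs more than $2^n$ iterations.

**Example A.2 (strict test and truncation).** Let $\mathcal X$ be a point, $f_k\equiv5/4$, $g_k\equiv1$ and $p=(0,\dots,0,1)$. Take $\beta_k=d_k^m=d_k^M=1$ and $[\gamma_k^m,\gamma_k^M]=[0,2]$.

On an edge that has not been bisected, (4) reads $5/4\le\gamma_k+\gamma_k(2-\gamma_k)/4$ with $\gamma_k\in[0,2]$, that is, $\gamma_k\in[1,2]$. The gap therefore equals $1/4$ until edge $K$ is bisected. For $\epsilon=1/4$ we have $2^n=1$. Yet the strict absolute test needs at least $K$ bisections if ties in Step 3 go to the smallest index.

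Now take $K=2$ and $\epsilon=1/8$, and change $[\gamma_1^m,\gamma_1^M]$ to $[5/4,5/4+\eta]$. The initial gap is still $1/4$, so a bisection is needed. Without truncation, however, $n_1\to-\infty$ as $\eta\downarrow0$, and $2^n<1$ for small $\eta$.

**Example A.3 (condition (A5)).** Let $K=1$, let $\mathcal X$ be a point, and let $f\equiv3/4$ and $g\equiv1$. Take $\beta=1/2$, $d^m=d^M=1$ and $[\gamma^m,\gamma^M]=[-3,1]$, so that (A5) fails.

On $B_0=[-1,1]$, constraint (4) reads $|\gamma-d|\le1$. The optimum has $d=1/2$, $\gamma=-1/2$, $w=0$ and $\Delta=1$. The gap is $3/4+1/2=5/4$, which exceeds $M\Delta/d^m=1$, so (8) fails.
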